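# The Query Complexity of Approximately List-Decoding XOR Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-XOR code maps $F\colon\Sigma\to\{-1,1\}$ to $F^k(x_1,\dots,x_k)=F(x_1)\cdots F(x_k)$. A local list-decoder has oracle access to a word whose correlation with $F^k$ is at least $\mu=\gamma^k+\delta$. With the help of $o(|\Sigma|)$ bits of advice, it must attain correlation $\gamma$ with $F$. For fixed $k$ and $\mu$, previous decoders make on the order of $1/\delta^2$ queries or more, while previous lower bounds do not grow as $\delta\to0$.

We show that for every fixed $k\ge3$, all $\mu\le1/2$, and all $\mu^{1/k}/2\le\gamma<\mu^{1/k}$, the optimal number of queries is
$$\Theta\left(\frac{\delta^{-2+2/k}}{\log(2\mu/\delta)}\right).$$
For $k=2$, in the same range, it is $1/\delta$ up to a logarithmic factor. The lower bound holds for adaptive decoders. It limits how far the running time of the decoder of Bogdanov, Sabin, and Vasudevan (ECCC 2018) can be improved, whatever its success probability. The upper bound is non-uniform. For every fixed $k$ it gives a polynomial improvement on the multiplicative size loss in Levin's XOR lemma (Combinatorica 1987).

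## 1 Introduction

Levin's form [Lev87] of the XOR lemma [Yao82, GNW11] says that advantages multiply. If no small circuit has correlation $\gamma$ with $F\colon\Sigma\to\{-1,1\}$, then no somewhat smaller circuit has correlation $\gamma^k+\delta$ with
$$F^k(x_1,\dots,x_k)=F(x_1)\cdots F(x_k).$$
The slack $\delta>0$ is arbitrary, but it is paid for in circuit size. The proof turns a predictor $G$ for $F^k$ into a predictor for $F$ that calls $G$ many times. We ask how many calls are needed.

A proof of this type is a local list-decoder for the code $F\mapsto F^k$. We write $\mathrm E[A\cdot B]$ for the correlation of two functions on a uniformly random input, averaged also over any coins they use.

**Definition 1.** A *$(\mu,\gamma)$ local list-decoder* for the $k$-XOR code, with $q\ge1$ queries and $a$ bits of advice, is a list of at most $2^a$ randomized oracle algorithms. Each one takes an input $x\in\Sigma$, makes at most $q$ adaptive queries, and outputs a sign. For all $F$ and all $G\colon\Sigma^k\to\{-1,1\}$ with $\mathrm E[G\cdot F^k]\ge\mu$, some algorithm $A$ in the list must satisfy $\mathrm E[A^G\cdot F]\ge\gamma$.

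Bogdanov, Sabin, and Vasudevan [BSV18] studied this problem for small $k$, motivated by sparse noisy linear equations. They decode to correlation $\gamma=\mu^{1/k}-\varepsilon$ in time $\tilde O(k^k\mu^{-2}\varepsilon^{-2k}\log|\Sigma|)$, with much less advice than Levin when $\mu$ is small. They also show that correlation above $\mu^{1/k}$ requires advice linear in $|\Sigma|$. Their lower bounds concern list size. They leave open, for example, whether the number of queries could be polylogarithmic in $1/\varepsilon$.

**Known bounds on queries** For fixed $k$ and $\mu$, Levin's decoder makes about $1/\delta^2$ queries. So does the decoder obtained from the hard-core lemma [Imp95, Hol05, BHK09]. For the hard-core lemma itself, a quadratic loss is necessary [LTW11, BHKT24]. The decoders of [IJKW10, PT26] are designed for large $k$ and do not approach the threshold $\mu^{1/k}$.

The closest lower bounds are those of Shaltiel and Viola [SV10], Artemenko and Shaltiel [AS14], and Grinberg, Shaltiel, and Viola [GSV18]. They apply to arbitrary codes, and the last gives $\Omega(1/\mu^2)$ adaptive queries for a sufficiently large constant $\gamma<1$. These bounds do not grow when $\mu$ is fixed and $\delta$ tends to zero, and we know of no earlier query lower bound that does.

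### 1.1 Our results

Throughout, $k\ge2$, $0<\gamma<\mu^{1/k}\le1$, and
$$\delta=\mu-\gamma^k,\qquad \lambda=\log(2\mu/\delta)\ge1,$$
where $\log$ is in base two. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

**Theorem 2.** *Assume $\gamma\ge\mu^{1/k}/2$. Every $(\mu,\gamma)$ local list-decoder for the $k$-XOR code that makes*
$$q\le\frac{(1-\gamma)^{2k}}{5000\ln k}\cdot\frac{\delta^{-2+2/k}}{\lambda}$$
*queries uses at least $\delta^2|\Sigma|/(512k^3q)-\log(2/\delta)$ bits of advice.*

This is polynomially smaller than $1/\delta^2$. Our second result closes the gap from above.

**Theorem 3.** *There is a $(\mu,\gamma)$ local list-decoder for the $k$-XOR code with $\mathrm{poly}(k/\delta)\cdot\log|\Sigma|$ bits of advice and*
$$q=O\left(k^4\cdot\frac{\delta^{-2+2/k}}{\lambda}\right)\ \text{ if }k\ge3,\qquad q=O\left(\frac\lambda\delta\right)\ \text{ if }k=2$$
*queries. Its algorithms are deterministic branching programs of length $q$ and width $\mathrm{poly}(k/\delta)$, in which each node queries $G$ at $x$ together with $k-1$ fixed arguments.*

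To compare with [BSV18], set $\gamma=\mu^{1/k}-\varepsilon$. Then $\varepsilon\mu^{1-1/k}\le\delta\le k\varepsilon\mu^{1-1/k}$, and $1-\gamma\ge1-2^{-1/k}$ when $\mu\le1/2$. The two theorems therefore give the following.

**Corollary 4.** *Let $k\ge3$, $\mu\le1/2$, and $0<\varepsilon\le\mu^{1/k}/2$. As $|\Sigma|\to\infty$, the least number of queries of a $(\mu,\mu^{1/k}-\varepsilon)$ local list-decoder with $o(|\Sigma|)$ bits of advice is*
$$\Theta_k\left(\frac{(\varepsilon\mu^{1-1/k})^{-2+2/k}}{\log(\mu^{1/k}/\varepsilon)}\right).$$

A decoder in the sense of [BSV18] outputs a correct oracle circuit with some positive probability. If it runs in time $\mathrm{polylog}|\Sigma|$, its possible outputs form a list with $o(|\Sigma|)$ bits of advice. The lower bound thus applies however small the success probability is.

For fixed $k\ge3$ and $\mu\le1/2$, the dependence of the query count on $\varepsilon$ can be improved from $\varepsilon^{-2k}$ to $\varepsilon^{-2+2/k}/\log(1/\varepsilon)$, and no further. The improvement has a cost: our decoder is non-uniform, and for small $\mu$ it uses more advice than theirs.

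**Other consequences** Simulating the programs of Theorem 3 layer by layer gives a sharper XOR lemma.

**Corollary 5.** *Let $F\colon\{0,1\}^n\to\{-1,1\}$. If a circuit of size $S$ has correlation at least $\gamma^k+\delta$ with $F^k$, then a circuit of size $qS+\mathrm{poly}(k/\delta)\cdot n$ has correlation at least $\gamma$ with $F$, where $q$ is as in Theorem 3.*

For two copies the factor multiplying $S$ drops from about $1/\delta^2$ to $O(\log(2/\delta)/\delta)$. Theorem 2 limits further improvements by black-box proofs only.

### 1.2 Techniques for the lower bound

Think of $k$ and $\gamma$ as constants. Earlier lower bounds [SV10, GSV18] multiply $F^k$ by independent noise of some bias $c$. To exceed $\gamma^k$ by $\delta$, it is natural to make $F$ trivial on about a $\gamma$ fraction of inputs and use noise of bias $c\approx\delta$ on the tuples of remaining inputs. This is not hard to decode. A single query already gives advantage $c$ on the remaining inputs, and constantly many give all the advantage that is required.

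We give the remaining bits of $F$ a small bias $b$ as well. The decoder obtains advantage $b$ on them for free, and its queries are useless unless their evidence outweighs this prior. That takes about $b^2/c^2$ queries. For predicting an XOR of $k$ bits, however, the prior is worth only $b^k$. We can therefore raise $b$ to about $\delta^{1/k}$ while the oracle still beats the prior by $\delta$. This gives the exponent $2-2/k$. The logarithm appears because the evidence occasionally outweighs the prior early.

### 1.3 Techniques for the decoder

The decoder maintains a partition of $\Sigma$ and refines every cell with one query per round. Progress is measured by a convex function of the biases of $F$ on the cells, as in the decision tree boosting of Kearns and Mansour [KM99]. Cells of similar bias are merged, following Mansour and McAllester [MM02]. Related partitions underlie the multicalibration approach to hard-core lemmas [CDV24].

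The new ingredients are the potential and its analysis. We use a function with second derivative $1/(\delta+|t|^k)$, which rewards progress most on cells of small bias. On a product of $k$ cells, $G$ can beat the product of the biases only by correlating with $F$ along some coordinate. A hybrid argument that visits the cells *in increasing order of absolute bias* converts this surplus into an increase of the potential. This already gives the optimal exponent.

To save the logarithm we stop refining early. If progress has stalled, a noticeable part of the instance resembles the example of Section 1.2. There we run the test that the example suggests, and overrule the prior when the evidence against it is unusually strong.

### 1.4 Organization

Section 2 proves Theorem 2 and Section 3 proves Theorem 3. They can be read independently. We write $t_+=\max\{t,0\}$.

## 2 A lower bound on the number of queries

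Set
$$b=\frac{\delta^{1/k}}4,\qquad c=\frac{4\delta}{(1-\gamma)^k},\qquad \eta=\frac{\gamma\delta}{k\mu}.$$
The assumption $\gamma\ge\mu^{1/k}/2$ gives $b\le\gamma/2\le\gamma-\eta$ and $\eta\ge\delta/(2k)$. So there is a $p\in[0,\gamma]$ with
$$p+(1-p)b=\gamma-\eta.$$
Since $\ln(k\mu/\delta)\le\lambda\ln k$, the assumption on $q$ implies
$$18c^2q\ln(k\mu/\delta)\le b^2.\tag{1}$$
In particular $c\le1/2$.

**Random instance $(F,G)$:**

1. Independently declare each $x\in\Sigma$ *easy* with probability $p$ and *hard* otherwise.
2. Set $F(x)=1$ on easy points. On hard points let $F(x)$ be independent signs of mean $b$.
3. For each $\mathbf x\in\Sigma^k$ choose an independent sign $\xi(\mathbf x)$ of mean $c$.
4. Set $G(\mathbf x)=F^k(\mathbf x)\xi(\mathbf x)$ if all entries of $\mathbf x$ are hard, and $G(\mathbf x)=1$ otherwise.

**Claim 6.** *If $|\Sigma|\ge2k^2\mu/\delta$, then $\mathrm E[G\cdot F^k]\ge\mu$ with probability at least $\delta/2$ over the instance.*

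**Claim 7.** *For every $q$-query algorithm $A$, the probability over the instance that $\mathrm E[A^G\cdot F]\ge\gamma$ is at most $\exp(-\eta^2|\Sigma|/(128kq))$.*

*Proof of Theorem 2.* If $|\Sigma|<2k^2\mu/\delta$, the asserted bound is negative. Otherwise the two claims and a union bound over the list give $2^a\exp(-\eta^2|\Sigma|/(128kq))\ge\delta/2$. The theorem follows from $\eta\ge\delta/(2k)$. □

### 2.1 Correlation of the instance: Proof of Claim 6

We have $(\gamma-\eta)^k\ge\gamma^k-k\eta\gamma^{k-1}\ge\gamma^k-\delta$. For a tuple $\mathbf x$ with distinct entries, the expectation of $G(\mathbf x)F^k(\mathbf x)$ is therefore
$$(\gamma-\eta)^k+(1-p)^k(c-b^k)\ge(\gamma^k-\delta)+4\delta-\delta=\mu+\delta.$$
For any other tuple the expectation is nonnegative: given which points are hard, it is either $c$ or a power of $b$. Such tuples form at most a $k^2/(2|\Sigma|)\le\delta/(4\mu)$ fraction of $\Sigma^k$.

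As $\mu+\delta\le2\mu$, the expected correlation is at least $\mu+\delta/2$. The correlation never exceeds one, so it is at least $\mu$ with probability at least $\delta/2$. □

### 2.2 Adaptive algorithms: Proof of Claim 7

We first bound the value of $q$ noisy observations of one biased bit.

**Claim 8.** *Let $X$ be a sign of mean $b$. Let $Z_j=X\xi_j$ for $1\le j\le q$, where the $\xi_j$ are signs of mean $c$, independent of each other and of $X$. Every predictor of $X$ from $Z_1,\dots,Z_q$ has correlation at most $b+\eta/2$ with $X$.*

*Proof.* Let $P_+$ and $P_-$ be the distributions of $Z$ given $X=1$ and $X=-1$. The best correlation is
$$\frac12\sum_z\bigl|(1+b)P_+(z)-(1-b)P_-(z)\bigr|=b+\sum_z\bigl((1-b)P_-(z)-(1+b)P_+(z)\bigr)_+.$$
We have $P_+(z)/P_-(z)=e^{\ell S}$, where $S=\sum_jz_j$ and $\ell=\ln\frac{1+c}{1-c}\in[c,3c]$. Using $\frac{1+b}{1-b}\ge e^{2b}$ and $1-e^t\le-t$, the last sum is at most $\mathrm E_{P_-}[(-\ell S-2b)_+]$.

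Put $v=\ell^2q$. By (1), $v\le b^2/(2\ln(k\mu/\delta))\le b^2$. Under $P_-$ the mean of $-\ell S$ is $\ell cq\le v\le b$. Hoeffding's inequality now gives
$$\mathrm E_{P_-}[(-\ell S-2b)_+]\le\int_b^\infty e^{-t^2/(2v)}\,dt\le\frac vb\,e^{-b^2/(2v)}\le\frac{b\delta}{k\mu}\le\frac\eta2.\qquad\square$$

To obtain an exponentially small probability we bound a high moment, using the multi-instance method (see [IK10, CGLQ20]).

*Proof of Claim 7.* For a fixed instance let $W=\Pr[A^G(x)=F(x)]$. Let $t=\lceil\eta|\Sigma|/(16kq)\rceil$. Then $\mathrm E[W^t]$ is the probability that $t$ runs of $A$, with independent inputs and coins but a common random instance, are all correct.

Consider one of these runs. Call a point *touched* if it was the input of an earlier run or an entry of an earlier query. Condition on the inputs and coins of the earlier runs, on the type (easy or hard) and $F$-value of each touched point, and on $\xi$ at each earlier query. This information is obtained by adaptively revealing independent variables, so the unrevealed variables keep their product distribution.

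At most $(t-1)(kq+1)\le\eta|\Sigma|/8$ points are touched. Suppose the current input $x$ is untouched. Then no tuple containing $x$ has been queried, and $x$ is easy with probability $p$.

Reveal the type of $x$, the types and values of all other points, and $\xi$ on all tuples not containing $x$. If $x$ is hard, the answer to a query $\mathbf x$ either does not involve $F(x)$ or is a known sign times $F(x)\xi(\mathbf x)$. The run can therefore be simulated from the observations in Claim 8. Its correlation with $F(x)$ is at most
$$p+(1-p)(b+\eta/2)\le\gamma-\eta/2.$$

Each run is thus correct with conditional probability at most $(1+\gamma)/2-\eta/4+\eta/8$. By Markov's inequality applied to $W^t$,
$$\Pr\left[W\ge\frac{1+\gamma}2\right]\le\left(1-\frac\eta8\right)^t\le\exp\left(-\frac{\eta^2|\Sigma|}{128kq}\right).\qquad\square$$

## 3 Decoding the XOR code with few queries

Fix $F$ and $G$ with $\mathrm E[G\cdot F^k]\ge\mu$. A *line* is a function $g\colon\Sigma\to\{-1,1\}$ obtained by fixing all but one of the arguments of $G$. A *program* is a layered branching program in which every node names a line $g$ and, on input $x$, branches on $g(x)$.

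A program of length and width $\mathrm{poly}(k/\delta)$ has a description of $\mathrm{poly}(k/\delta)\log|\Sigma|$ bits. To prove Theorem 3 it is therefore enough to construct, for this $F$ and $G$, one program of the stated length and width that has correlation at least $\gamma$ with $F$.

The last layer of a program induces a partition $\mathcal P$ of $\Sigma$ into *cells*. A random cell is the one containing a uniformly random point. Let $m_P$ be the mean of $F$ on the cell $P$, and let
$$\mathrm{adv}(\mathcal P)=\mathrm E_P|m_P|.$$
This is the correlation achieved by outputting $\mathrm{sign}(m_P)$, where $\mathrm{sign}(0)=1$. The *deficit* of $\mathcal P$ is $\mu-\mathrm{adv}(\mathcal P)^k$. Our goal is deficit at most $\delta$.

Sections 3.1 and 3.2 show how to make progress while the deficit is at least some number $D\in(0,1]$. Section 3.3 saves a logarithmic factor, and Section 3.4 assembles the program. We write
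$$s=D^{1/k},\qquad\tau=D/(600k^2).$$

### 3.1 Potentials and splits

**Definition 9.** A *weight* is an even, $2k$-Lipschitz function $w\colon[-1,1]\to[D,\infty)$. It defines the convex function
$$\psi(t)=\int_0^1\frac{(|t|-v)_+}{w(v)}\,dv,$$
which satisfies $\psi''=1/w$, and the *potential* $\Psi(\mathcal P)=\mathrm E_P[\psi(m_P)]$.

A line splits a cell $P$ into at most two parts. Let $P'$ be the part containing a random point of $P$. We define $\mathrm{gain}(P)$ as the maximum of $\mathrm E[\psi(m_{P'})]-\psi(m_P)$ over all lines.

On a cell of small gain, $F$ is nearly uncorrelated with every line.

**Lemma 10.** *For every cell $P$, every line $g$, and $h=(1\pm g)/2$,*
$$|\mathrm{Cov}_P(F,h)|\le\frac{w(m_P)}{8k}\cdot\mathrm E[h\mid P]+20k\cdot\mathrm{gain}(P).$$

*Proof.* Let $m=m_P$ and $\pi=\mathrm E[h\mid P]$. We may assume $\pi>0$. Write $m+d$ for the mean of $F$ on the part where $h=1$, so the covariance is $\pi d$. Let $r=w(m)/(8k)$. If $|d|\le r$ we are done.

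Otherwise, note that $w\le w(m)+2kr=10kr$ within distance $r$ of $m$. Taylor's formula gives
$$\psi(m+d)-\psi(m)-\psi'(m)d\ge\int_0^r\frac{|d|-v}{10kr}\,dv\ge\frac{|d|}{20k}.$$
The same expression for the other part is nonnegative, and the linear terms average to zero over the two parts. Hence $\mathrm{gain}(P)\ge\pi|d|/(20k)$. □

### 3.2 From deficit to gain

A random *box* is a product $B=P_1\times\dots\times P_k$ of independent random cells. Write $m_i=m_{P_i}$. Within each box we rename the coordinates so that $|m_1|\le\dots\le|m_k|$. This is harmless because lines may run in any direction. Define
$$M=\prod_i|m_i|,\quad\sigma=\prod_i\mathrm{sign}(m_i),\quad h=\frac{1-\sigma G}2,\quad\pi=\mathrm E[h\mid B],\quad\Gamma=20k\sum_i\mathrm{gain}(P_i).$$
Thus $h$ indicates where $G$ departs from the constant guess $\sigma$. The hybrid terms are
$$T_i=m_1\cdots m_{i-1}\cdot\mathrm E\bigl[h(\mathbf x)\,(F(x_i)-m_i)\,F(x_{i+1})\cdots F(x_k)\bigm|B\bigr].$$
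The ordering of the coordinates ensures that
$$|m_1\cdots m_{i-1}|\cdot|m_i|^k\le M\quad\text{for all }i.\tag{2}$$

**Lemma 11.** *In every box,*
$$|T_i|\le|m_1\cdots m_{i-1}|\cdot\frac{\pi\,w(m_i)}{8k}+20k\cdot\mathrm{gain}(P_i).\tag{3}$$
*If the deficit is at least $D$, then*
$$\mathrm E_B\Bigl[\sum\nolimits_i|T_i|-\pi M\Bigr]\ge D/2.\tag{4}$$

*Proof.* For (3), fix all coordinates but the $i$-th, apply Lemma 10, and average.

For (4), telescoping gives $\mathrm E[hF^k\mid B]=\pi\sigma M+\sum_iT_i$. Since $G=\sigma(1-2h)$,
$$\mathrm E[GF^k\mid B]=M-2\pi M-2\sigma\sum\nolimits_iT_i.$$
Over a random box the left side averages to at least $\mu$, and $M$ averages to $\mathrm{adv}(\mathcal P)^k$. □

**Lemma 12.** *For the weight $w_0(t)=D+|t|^k$, every partition of deficit at least $D$ has $\mathrm E_P[\mathrm{gain}(P)]\ge\tau$.*

*Proof.* By (2) and (3), $\sum_i|T_i|\le\pi(D+M)/8+\Gamma$. By (4), $20k^2\,\mathrm E_P[\mathrm{gain}(P)]=\mathrm E[\Gamma]\ge3D/8$. □

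### 3.3 Saving a logarithmic factor

In this subsection we assume that $k\ge3$ and that $\Lambda$ is a number with
$$\Lambda\ge e^{12},\qquad s\le\Lambda^{-9k}.\tag{5}$$
We use the larger weight
$$w_\Lambda(t)=D+|t|^k+\Lambda^kD\,\phi(t),\qquad\phi(t)=\min\{1,(\Lambda|t|/s-1)_+\}.$$
Its Lipschitz constant is at most $k+\Lambda^{k+1}s^{k-1}\le2k$. A larger weight leaves the potential less room to grow, so there will be fewer rounds. Lemma 12 may now fail, but in that case we can improve the correlation directly.

**Lemma 13.** *Suppose a program has deficit at least $D$ and $\mathrm E_P[\mathrm{gain}(P)]<\tau$ for the weight $w_\Lambda$. Then it can be extended by $O(s^2/(D^2\ln\Lambda))$ layers, with its width multiplied by $\mathrm{poly}(1/D)$, to a program whose correlation with $F$ is at least $\mathrm{adv}(\mathcal P)+2\Lambda^{-9k}s$.*

The lemma follows from two claims. Let $\kappa=\Lambda^{2k}D$. Call a box *good* if:

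- (a) $\pi\ge\Lambda^{-k}$ and $s/\Lambda\le|m_1|\le|m_2|\le\Lambda^2s$;
- (b) $|T_1|\ge(D+\pi|m_1|^k)/12$;
- (c) $|\mathrm{Cov}_{P_i}(F,(1\pm g)/2)|\le\kappa$ for $i=1,2$ and every line $g$.

**Claim 14.** *Under the assumptions of Lemma 13, a random box is good with probability at least $\Lambda^{-k}/2$.*

**Claim 15.** *For every good box there is a distribution on programs $R$ with outputs in $\{0,1\}$, length $O(s^2/(D^2\ln\Lambda))$, and width $\mathrm{poly}(1/D)$, such that*
$$\mathrm{sign}(m_1)\cdot\mathrm E_{R,\,x\sim P_1}[F(x)R(x)]\le-\Lambda^{-k-6}s.$$

*Proof of Lemma 13.* By Claim 14 and a union bound over the $k$ positions, the cells that serve as $P_1$ in some good box have total measure at least $\Lambda^{-k}/(2k)$. For each such cell choose one good box, run its test $R$, and negate the output $\mathrm{sign}(m_1)$ if $R=1$. The expected correlation rises by at least $\Lambda^{-2k-6}s/k\ge2\Lambda^{-9k}s$. Some fixed choice of the tests does at least as well. □

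*Proof of Claim 14.* For $i\ge2$ we have $|m_1\cdots m_{i-1}|\,\Lambda^kD\le D+M$. Indeed, if $|m_i|\ge\Lambda s$, the left side is at most $M$ by (2). Otherwise $|m_1|\le\Lambda s$, and the left side is at most $\Lambda^{k+1}sD\le D$. So (2) and (3) give
$$\sum_{i\ge2}|T_i|\le\pi(D+M)/4+\Gamma.$$

Let $Y=|T_1|-\frac34\pi M-2\Gamma$. Since $\mathrm E[\Gamma]\le20k^2\tau=D/30$, inequality (4) gives
$$\mathrm E[Y]\ge D/2-D/4-D/10=3D/20.$$
On the other hand, (2) and (3) for $i=1$ give $|T_1|\le\frac{\pi}{24}(D+M+\Lambda^kD\phi(m_1))+\Gamma$. Hence
$$Y+\tfrac12\pi M+\Gamma\le\frac D{24}\bigl(1+\pi\Lambda^k\phi(m_1)\bigr).\tag{6}$$
In particular $Y\le\Lambda^kD/12$ always. It follows that $Y\ge D/12$ with probability at least $\frac45\Lambda^{-k}$. We show that every such box is good.

Property (b) follows from the definition of $Y$ and $M\ge|m_1|^k$.

For (a), inequality (6) gives $\pi\Lambda^k\phi(m_1)\ge1$, so $\pi\ge\Lambda^{-k}$ and $|m_1|\ge s/\Lambda$. It also gives $\frac12\pi M+\Gamma\le\pi\Lambda^kD/24$, so both $M$ and $\Gamma$ are at most $\Lambda^kD$. Then $|m_2|^{k-1}\le M/|m_1|\le\Lambda^{k+1}s^{k-1}$. As $k\ge3$, we get $|m_2|\le\Lambda^2s$.

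For (c), we now have $w_\Lambda(m_i)\le3\Lambda^{2k}D$ for $i=1,2$. Lemma 10 bounds the covariances by $\Lambda^{2k}D/8+\Gamma\le\kappa$. □

For Claim 15 we need a lower bound on binomial tails. The following is the unbiased case of the reverse Chernoff bound of Klein and Young [KY15].

**Fact 16.** *If $0<\theta\le N/2$ and $\theta^2\ge6N$, then a sum of $N$ independent uniform signs is at least $\theta$ with probability at least $\exp(-9\theta^2/(2N))$.*

*Proof of Claim 15.* Let $f=\mathrm{sign}(m_1)F$ and $m=|m_1|$. Below, $x$ is uniform in $P_1$ and $y=(y_2,\dots,y_k)$ is uniform in $P_2\times\dots\times P_k$. Put
$$z(y)=(F(y_2)-m_2)F(y_3)\cdots F(y_k)\in[-2,2],\qquad\alpha(x)=\mathrm E_y[h(x,y)z(y)].$$
By (c) for $P_2$, we have $|\alpha(x)|\le\kappa$ for every $x$. Also
$$T_1=\mathrm E[F\alpha]-m_1\mathrm E[\alpha]+m_2\,\mathrm E\bigl[h(x,y)(F(x)-m_1)F(y_3)\cdots F(y_k)\bigr].$$
By (a), (c), and (5), the last two terms total at most $2\Lambda^2s\kappa\le D/24$ in absolute value. So by (b),
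$$|\mathrm E[F\alpha]|\ge\frac{D+\pi m^k}{24}\ge\frac{D^{1-1/k}\pi^{1/k}m}{24}.$$
Replacing $z$ by $-z$ if necessary, we may assume
$$\mathrm E[f\alpha]\le-\frac{\sqrt\pi\,mD}{24s}.\tag{7}$$

A *trial* on input $x$ makes at most one query. With probability $1/2$ it samples $y$, succeeds if $h(x,y)=1$, and on success emits a random sign of mean $z(y)/2$. Otherwise it succeeds with probability $\pi$, and on success emits a uniform sign.

The success probability is $p(x)=(\mathrm E_y[h(x,y)]+\pi)/2\ge\pi/2$. Given success, the emitted sign has mean $\beta(x)=\alpha(x)/(4p(x))$. By (c) for $P_1$, and since $\kappa\le\Lambda^{-k-1}s\le\pi m$,
$$\mathrm E[fp]\le\pi m+\kappa/2\le2\pi m.\tag{8}$$

**Test $R(x)$:**

1. Set $\theta=384\sqrt\pi\,s/D$ and $N=\lceil\theta^2/\ln\Lambda\rceil$.
2. Run one trial. Output 0 if it fails.
3. Run $\lceil4N/\pi\rceil$ new trials. Output 0 if fewer than $N$ succeed.
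4. Output 1 if the first $N$ signs emitted in step 3 sum to at least $\theta$, and 0 otherwise.

By (a) and (5), $\theta\ge\Lambda^{-k}s^{-2}\ge1/s\ge\Lambda$. Consequently $N\ge8\theta\ge8/s$ and $6\le\theta^2/N\le\ln\Lambda$. The test makes $O(N/\pi)=O(s^2/(D^2\ln\Lambda))$ queries. Once its coins are fixed it needs to remember only a count and a running sum, so its width is $O(N^2)=\mathrm{poly}(1/D)$.

Let $\Phi(\beta)$ be the probability that $N$ independent signs of mean $\beta$ sum to at least $\theta$. The expected number of successes in step 3 is at least $2N$. By a Chernoff bound that step outputs 0 with probability at most $e^{-N/4}\le s^2$. So $\Pr[R(x)=1]$ is within $s^2$ of $p(x)\Phi(\beta(x))$.

Next we linearize $\Phi$. Let $\chi\colon\{-1,1\}^N\to\{0,1\}$ indicate that the sum is at least $\theta$, so that $\Phi(\beta)=\sum_{J\subseteq[N]}\hat\chi(J)\beta^{|J|}$. The constant coefficient $\Phi_0$ is at least $\Lambda^{-5}$ by Fact 16. The linear coefficient $\Phi_1$ is the expectation of $\chi$ times the sum under uniform signs, so $\Phi_1\ge\theta\Phi_0$. When $N\beta^2\le1$, Cauchy–Schwarz and Parseval's identity give
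$$|\Phi(\beta)-\Phi_0-\Phi_1\beta|\le\Bigl(\sum_{j\ge2}\binom Nj\beta^{2j}\Bigr)^{1/2}\le N\beta^2.$$
This applies to every $\beta(x)$, because
$$N\beta(x)^2\le\frac{\theta^2\kappa^2}{4\pi^2}=\frac{192^2\Lambda^{4k}s^2}{\pi}\le\Lambda^{5k+1}s^2\le1.$$
Combining these estimates with (7) and (8),
$$\mathrm E[fR]\le\Phi_0\,\mathrm E[fp]+\frac{\Phi_1}4\,\mathrm E[f\alpha]+2\Lambda^{5k+1}s^2\le-2\Phi_0\pi m+2\Lambda^{5k+1}s^2.$$
Finally, $\Phi_0\pi m\ge\Lambda^{-k-6}s$ by (a), while $2\Lambda^{5k+1}s^2\le\Lambda^{-k-6}s$ by (5) and $k\ge3$. □

### 3.4 Proof of Theorem 3

The program is built in phases, each of which halves the bound on the deficit.

**Construction of the program:**

Start with the single cell $\Sigma$. For $j=\lfloor\log(\mu/\delta)\rfloor$ down to $0$:

1. Set $D=2^j\delta$, $\omega=D/(25k)$, and $\Lambda=(\mu/D)^{1/(9k^2)}$.
2. Use the weight $w_\Lambda$ if $k\ge3$ and $\Lambda\ge e^{12}$. Otherwise use $w_0$.
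3. While the deficit exceeds $D$:
   - (i) If $\mathrm E_P[\mathrm{gain}(P)]<\tau$, extend the program by Lemma 13 and end the construction.
   - (ii) Split every cell along a line that attains its gain.
   - (iii) For each integer $i$, merge all cells whose means lie in $[i\omega,(i+1)\omega)$.

Whenever $w_\Lambda$ is used, (5) holds because $s\le(D/\mu)^{1/k}=\Lambda^{-9k}$. Whenever $w_0$ is used, the condition in step (i) is false by Lemma 12. A *round*, consisting of steps (ii) and (iii), adds one layer of width $O(k/\delta)$.

**Correctness:** Splitting cannot decrease the advantage. Merging preserves it, since merged cells have means of the same sign. So the deficit never increases, and it lies in $(D,2D]$ at the start of each iteration of the while loop. At those times, writing $\rho=\mu^{1/k}$,
$$0<\rho-\mathrm{adv}(\mathcal P)\le u,\qquad\text{where }u=\frac{2D}{\rho^{k-1}}=2s\Bigl(\frac D\mu\Bigr)^{1-1/k}\le2\Lambda^{-9k}s.\tag{9}$$
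If the construction ends in step (i), then Lemma 13 and (9) give correlation at least $\rho>\gamma$. Otherwise the final deficit is at most $\delta$, so the advantage is at least $\gamma$. In both cases the width is $\mathrm{poly}(k/\delta)$.

**Length:** Fix a phase. Step (ii) raises $\Psi$ by at least $\tau$. Since $\psi''\le1/D$, step (iii) lowers it by at most $\omega^2/(2D)\le\tau/2$. From $(|t|-v)_+=|t|-\min\{|t|,v\}$ we get
$$\Psi(\mathcal P)=\int_0^1\frac{\mathrm{adv}(\mathcal P)-\mathrm E_P\min\{|m_P|,v\}}{w(v)}\,dv.$$
By (9), the potentials at the starts of any two rounds of the phase differ by at most
$$I=\int_0^1\frac{u+\min\{\rho,v\}}{w(v)}\,dv.$$
The phase therefore has at most $1+2I/\tau=1+O(k^2I/D)$ rounds. Let $\lambda_D=\log(2\mu/D)$ and note that $u\le2s$. There are three cases.

- If $k=2$, then $I\le\int_0^\infty\frac{2s+\min\{\rho,v\}}{s^2+v^2}\,dv=O(\lambda_D)$. The phase adds $O(\lambda/D)$ layers.

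- If $k\ge3$ and $\Lambda<e^{12}$, then $I\le\int_0^\infty\frac{2s+v}{s^k+v^k}\,dv=O(s^2/D)$. Here $\lambda_D=O(k^2)$, so the phase adds $O(k^4s^2/(D^2\lambda_D))$ layers.

- If $k\ge3$ and $\Lambda\ge e^{12}$, then $u\le s/\Lambda$, and $\phi(v)=1$ for $v\ge2s/\Lambda$. Splitting the integral at $2s/\Lambda$ gives
$$I\le\frac{6s^2}{\Lambda^2D}+\int_0^\infty\frac{2v}{(\Lambda s)^k+v^k}\,dv=O\left(\frac{s^2}{\Lambda D}\right).$$
Including a possible use of Lemma 13, the phase adds $O(k^2s^2/(D^2\ln\Lambda))=O(k^4s^2/(D^2\lambda_D))$ layers.

For $D=2^j\delta$ we have $s^2/D^2\le2^{-j}\delta^{-2+2/k}$ and $\lambda=\lambda_D+j\le(1+j)\lambda_D$. Summing over $j$ gives length $O(k^4\delta^{-2+2/k}/\lambda)$ when $k\ge3$, and $O(\lambda/\delta)$ when $k=2$. □

## 4 Open Questions

For $k=2$ our bounds, $\Omega(1/(\delta\lambda))$ and $O(\lambda/\delta)$, differ by two logarithmic factors. The argument of Section 3.3 relies on the fact that for $k\ge3$ only cells of bias near $\delta^{1/k}$ are expensive. For $k=2$ every scale of bias between $\sqrt\delta$ and $\sqrt\mu$ contributes equally to the integral $I$. Is the lower bound tight in this case too?

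When $\varepsilon$ is a constant fraction of $\mu^{1/k}$, the advice in [BSV18] grows like $\mu^{-O(1/k)}$, while ours is polynomial in $1/\mu$. Can a uniform decoder achieve their success probability together with the optimal number of queries?

Finally, Theorem 2 concerns the worst-case number of queries, which is the measure relevant to circuit size. A decoder that is charged for its average number of queries could concentrate its effort on a small fraction of inputs. What is the optimal exponent in that model?
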